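# Minimax discounted regret for multinomial logistic regression under Kullback-Leibler game

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online prediction of probability distributions under discounted Kullback-Leibler loss, with multinomial logistic regressions as experts. Dzhamtyrova and Kalnishkan bounded the regret in this game by a log-determinant of the discounted Gram matrix of the signals. We show that a weighted average of the past log-determinants can be subtracted from this bound at the price of an additive constant. The resulting expression is the minimax regret for every sequence of bounded signals and every sequence of discount factors, up to constants that depend on neither sequence. We also find the optimal coefficient inside the determinant, which decreases with the number of classes. For exponential discounting with effective window $H$ and $N$ parameters, the earlier bound grows as $\frac N2\ln H$. We prove that the worst-case minimax regret is $\frac N2(\ln H-\ln\ln H)+O(1)$ and that the regret on a typical step is bounded independently of $H$. The upper bound extends to experts from a Reproducing Kernel Hilbert Space (RKHS).

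*Keywords:* online learning, discounted loss, Aggregating Algorithm, minimax regret, log-concave distributions, Kullback-Leibler game

## 1. Introduction

In online prediction a learner is shown a signal, makes a forecast, and then sees the outcome. Competitive analysis assumes nothing about the origin of the data and compares the learner with a pool of experts. When the data change with time, it is natural to discount old losses, so that the comparison mostly concerns recent steps.

Dzhamtyrova and Kalnishkan [1] studied this problem for distributions on $d$ classes, Kullback-Leibler loss, and multinomial logistic regression experts on $\mathbb R^n$. They used the Aggregating Algorithm [2] in the discounted form of [3]. Their Theorem 1 states that, for any fixed $a>0$, the discounted losses of the learner and of every expert $\theta$ satisfy

$$L_T\le L_T^\theta+a\|\theta\|^2+\frac{d-1}{2}\ln\det\Big(I+\frac{d-1}{8a}G_T\Big),\tag{1}$$

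where $G_T$ is the discounted Gram matrix of the signals. With a constant discount factor $1-1/H$ and signals that are spread over $\mathbb R^n$, the last term rises to about $\frac{n(d-1)}2\ln H$ and stays there. The bound therefore charges the full cost of learning the parameters long after the losses suffered during learning have been discounted away.

The undiscounted game has been studied extensively. Logarithmic bounds were proved in [4], and for many classes in [5, 6]. The curvature estimate of [5] would replace $(d-1)/8$ in (1) by $1/4$. Lower bounds and precise asymptotics can be found in [7, 8].

Less is known under discounting. For the square loss, the analyses in [9, 10] express the regret through discounted sums of leverage scores, which need not grow with $H$. There the curvature of the loss depends only on the signals. For binary logistic regression, a discounted second-order method is analysed in [10], and its dynamic regret bound has the norm of the comparator as a factor in front of the logarithm. A lower bound for arbitrary discount factors is given in [11], but it concerns linear losses. We know of no earlier matching bounds for discounted logistic regression, even with two classes.

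In this paper we determine the minimax discounted regret up to an additive constant, separately for every sequence of signals and discount factors. It equals the current log-determinant minus a weighted average of the past ones, and the algorithm of [1] attains it. Our upper bound is never worse than (1). It also replaces $(d-1)/8$ by a coefficient that is at most $1/(2d)$. We show that neither this coefficient nor the leading term of the additive constant in the upper bound can be improved.

Several of our tools are known. We use the Gaussian comparison argument of [4], and we keep the negative term that appears in follow-the-regularized-leader analyses with a growing regularizer (see [12]). Our main step in the upper bound is to show that this term recovers almost all of the past log-determinants, whatever the outcomes. This relies on the reverse logarithmic Sobolev inequality of [13].

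For the lower bound, nature draws outcomes from a Bayesian mixture, as is standard in the undiscounted case [7]. It also flattens its posterior by taking powers, as in the forecasting model of [14]. The difficulty is to keep this posterior from drifting to regions where the loss has little curvature. We control the drift with the varentropy inequality [15].

## 2. Framework

Let $d\ge2$, $m=d-1$ and $N=nm$. Outcomes and predictions belong to the probability simplex in $\mathbb R^d$, and the loss is

$$\lambda(y,\gamma)=\sum_{i=1}^d y^i\ln\frac{y^i}{\gamma^i},$$

where terms with $y^i=0$ vanish. A prime denotes transposition, and $e_i$ denotes a standard basis vector. Norms are Euclidean for vectors and Frobenius for matrices. We write $A\preceq A_1$ if $A_1-A$ is positive semidefinite, and $u_+=\max(u,0)$.

For $z\in\mathbb R^m$ put $z_d=0$ and

$$\psi(z)=\ln\sum_{i=1}^d e^{z_i},\qquad \sigma_i(z)=e^{z_i-\psi(z)},\quad i=1,\dots,d.$$

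An expert is an $m\times n$ matrix $\theta$, identified with the vector in $\mathbb R^N$ formed by its rows. On a signal $x$ it predicts $\sigma(\theta x)$.

**Protocol 1.** Set $L_0=L_0^\theta=0$. For $t=1,2,\dots$:

1. A discount factor $\alpha_{t-1}\in(0,1]$ and a signal $x_t\in\mathbb R^n$ are revealed.
2. The learner predicts $\gamma_t$.
3. Nature chooses an outcome $y_t$.
4. The losses become $L_t=\alpha_{t-1}L_{t-1}+\lambda(y_t,\gamma_t)$ and $L_t^\theta=\alpha_{t-1}L^\theta_{t-1}+\ell_t(\theta)$, where $\ell_t(\theta)=\lambda(y_t,\sigma(\theta x_t))$.

We fix $a>0$ and study the same regret as in (1):

$$R_T=L_T-\min_\theta\big(L_T^\theta+a\|\theta\|^2\big).$$

The value of $\alpha_0$ has no effect, and it is convenient to set $\alpha_0=0$. Define

$$w_{t,T}=\prod_{j=t}^{T-1}\alpha_j,\qquad \pi_{t,T}=w_{t,T}-w_{t-1,T}.$$

We omit the index $T$ when it is fixed. Thus $0=w_0<w_1\le\dots\le w_T=1$, and $(\pi_1,\dots,\pi_T)$ is a probability vector. The discounted Gram matrices after and before step $t$ are

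$$G_t=\sum_{s\le t}w_{s,t}x_sx_s',\qquad G_t^-=\alpha_{t-1}G_{t-1}.$$

They satisfy

$$w_tG_t^-=\sum_{s<t}w_sx_sx_s'=G_T-\sum_{s=t}^Tw_sx_sx_s'.\tag{2}$$

The function $\ell_t(\theta)-\psi(\theta x_t)$ is affine in $\theta$. Hence $\nabla^2\ell_t(\theta)=M(\theta x_t)\otimes x_tx_t'$, where

$$M(z)=\nabla^2\psi(z)=\operatorname{diag}(p)-pp',\qquad p=(\sigma_1(z),\dots,\sigma_m(z))'.$$

## 3. Theoretical Bounds

Throughout, $B>0$ is a bound on the norms $\|x_t\|$. Put

$$\rho=\begin{cases}1/4,&d=2,\\ (d-2)/(d-1)^2,&d\ge3,\end{cases}\qquad \kappa=\sqrt{d^2-d-1},\qquad C=N+\frac{n^2\kappa^2B^2}{16a}.$$

Note that $\rho\le1/d$. Our bounds are stated in terms of

$$D(G)=\frac{d-1}2\ln\det\Big(I+\frac{\rho}{2a}G\Big),\qquad \Lambda_T=D(G_T)-\sum_{t=1}^T\pi_{t,T}D(G_t^-).$$

These quantities depend on the signals and the discount factors, but not on the outcomes.

**Theorem 1.** *Let $a>0$. The learner has a strategy, which does not use $B$ or $T$, such that for every $T$, all signals, discount factors and outcomes, and every $\theta$,*

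$$L_T\le L_T^\theta+a\|\theta\|^2+D(G_T)-\sum_{t=1}^T\pi_{t,T}\big(D(G_t^-)-C\big)_+.\tag{3}$$

*In particular, $R_T\le\min\{D(G_T),\ \Lambda_T+C\}$.*

The term $D(G_T)$ equals the last term of (1) when $d=2$. For $d\ge3$ its coefficient of $G_T$ is smaller by the factor $(d-1)^3/(4(d-2))$. The main improvement is the subtracted sum, and the next theorem shows that it leaves only a constant to be gained.

**Theorem 2.** *Fix $T$, signals of norm at most $B$, and discount factors. For every strategy of the learner, even one that knows all of these in advance, there are outcomes $y_1,\dots,y_T\in\{e_1,\dots,e_d\}$ such that*

$$R_T\ge\Lambda_T-\frac N2\Big(5+\ln\Big(1+\frac{4NB^2}{a}\Big)\Big).\tag{4}$$

Thus the minimax regret is $\Lambda_T+O(1)$ in both the Kullback-Leibler game and the log-loss game. The constant depends only on $n$, $d$ and $B^2/a$. If $a\ge NB^2$, the minimax regret is within $4N$ of $\Lambda_T$.

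For small $a$, the logarithmic term in (4) is necessary. Indeed, take $T=n$ and $x_t=Be_t$ without discounting. Uniform predictions give $R_T\le n\ln d$, whereas $\Lambda_T=\frac N2\ln(1+\rho B^2/(2a))$. The constants in Theorem 1 are sharp in the following sense.

**Theorem 3.** *Fix $d$ and $a$.*

*(i) Let $\tilde\rho\ge0$. Suppose that for every $n$ some strategy guarantees $R_T\le\frac{d-1}2\ln\det(I+\frac{\tilde\rho}{2a}G_T)$ on all undiscounted sequences. Then $\tilde\rho\ge\rho$.*

*(ii) Fix also $n$ and $B$. Suppose that some strategy guarantees $R_T\le\Lambda_T+\tilde C$ for every $T$ and all discount factors, outcomes and signals of norm at most $B$. Then*

$$\tilde C\ge\frac{n^2\kappa^2B^2}{16a}-\frac{nd\ln d}2-3N.$$

For exponential discounting we obtain two corollaries. In both, $\alpha_t=1-1/H$ for all $t\ge1$, with $H\ge2$, and $\beta=\rho B^2/(2a)$.

**Corollary 1.** *Fix $n,d,a,B$. As $H\to\infty$,*

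$$\inf_{\text{strategies}}\ \sup_{T,\ \|x_t\|\le B,\ y_t}R_T=\frac N2\big(\ln H-\ln\ln H\big)+O(1),$$

*and the strategy of Theorem 1 attains the right-hand side.*

The worst case is transient.

**Corollary 2.** *For all outcomes, the strategy of Theorem 1 has the following guarantees.*

*(i) If the signals are periodic with period at most $H$, then $R_T\le C+\frac32N$ for every $T\ge H(2+\ln\ln(e+\beta H))$.*

*(ii) For arbitrary signals of norm at most $B$, we have $\frac1T\sum_{t=1}^T(R_t-C)_+\le\frac32N$ for every $T\ge H\ln(1+\beta H)$.*

To compete with the experts of norm at most $U$, take $a=n\kappa B/(4U)$. Then $aU^2+C=N+n\kappa BU/2$. In case (i) the learner's loss exceeds theirs by at most $\frac52N+\frac12ndBU$, however large $H$ is.

## 4. Aggregating Algorithm with Discounting

We use the prior $P_0(d\theta)=(a/\pi)^{N/2}e^{-a\|\theta\|^2}d\theta$. A *weighted loss* is a finite sum $f=\sum_sv_s\ell_s$ with $v_s\ge0$, and its *Gram matrix* is $\sum_sv_sx_sx_s'$. For such $f$ define

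$$\Phi(f)=-\ln\int e^{-f}dP_0,\qquad P_f(d\theta)=e^{\Phi(f)-f(\theta)}P_0(d\theta).$$

Since $\mathrm{KL}(Q\|P_f)\ge0$, every distribution $Q$ satisfies

$$\Phi(f)\le E_Qf+\mathrm{KL}(Q\|P_0),\quad\text{with equality for }Q=P_f.\tag{5}$$

Let $f_t(\theta)=L_t^\theta$ and $f_t^-=\alpha_{t-1}f_{t-1}$. Their Gram matrices are $G_t$ and $G_t^-$. The algorithm of [1] predicts

$$\gamma_t=\int\sigma(\theta x_t)\,P_{f_t^-}(d\theta).\tag{6}$$

The next lemma sharpens Lemma 2 of [1], which gives $L_T\le\Phi(f_T)$.

**Lemma 1.** *The predictions (6) satisfy*

$$L_T\le\Phi(f_T)-\sum_{t=1}^T\pi_t\,\mathrm{KL}(P_{f_t^-}\|P_0).$$

*Proof.* Let $Q=P_{f_t^-}$ and $K_t=\mathrm{KL}(Q\|P_0)$. Hölder's inequality gives $E_Q\prod_i\sigma_i(\theta x_t)^{y_t^i}\le\prod_i(\gamma_t^i)^{y_t^i}$. Therefore

$$\lambda(y_t,\gamma_t)\le-\ln E_Qe^{-\ell_t}=\Phi(f_t)-\Phi(f_t^-).$$

Using the equality in (5) and then the inequality, we get

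$$\Phi(f_t^-)=\alpha_{t-1}(E_Qf_{t-1}+K_t)+(1-\alpha_{t-1})K_t\ge\alpha_{t-1}\Phi(f_{t-1})+(1-\alpha_{t-1})K_t.$$

Since $w_t\alpha_{t-1}=w_{t-1}$, it follows that

$$w_t\lambda(y_t,\gamma_t)\le w_t\Phi(f_t)-w_{t-1}\Phi(f_{t-1})-\pi_tK_t.$$

Summing over $t$ proves the lemma. □

## 5. Proof of the Upper Bound

We need an upper bound on $\Phi$ and a lower bound on the divergences in Lemma 1. In this section $f=\sum_sv_s\ell_s$ is a weighted loss with Gram matrix $G$, and

$$S=(2aI+\rho G)^{-1},\qquad \tau_s=\rho v_sx_s'Sx_s,\qquad \nu(G)=\sum_s\tau_s=\operatorname{tr}(\rho GS)\le n.$$

The auxiliary results (Theorem 5 and Lemmas 6 and 7) are in the Appendix.

**Lemma 2.** *For every $\theta$, we have $\Phi(f)\le f(\theta)+a\|\theta\|^2+D(G)$.*

*Proof.* Let $Z$ be standard normal in $\mathbb R^m$. By the heat equation and Lemma 6(a),

$$\frac{d}{du}E\psi(z+\sqrt uZ)=\frac12E\operatorname{tr}M(z+\sqrt uZ)\le\frac{m\rho}2.$$

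Take $Q=\mathcal N(\theta,I_m\otimes S)$. If $\vartheta$ has distribution $Q$, then $\vartheta x_s$ is normal with mean $\theta x_s$ and covariance $(x_s'Sx_s)I_m$. Hence

$$E_Qf\le f(\theta)+\frac{m\rho}2\operatorname{tr}(SG).$$

The divergence between the two normal distributions is

$$\mathrm{KL}(Q\|P_0)=a\|\theta\|^2+am\operatorname{tr}S-\frac N2+D(G).$$

The trace terms add up to $\frac m2\operatorname{tr}(S(2aI+\rho G))=N/2$, so (5) gives the claim. □

The Hessian of $f$ can be much smaller than $\rho I_m\otimes G$. The next lemma shows that the resulting decrease of the log-determinant is at most linear in $\theta$.

**Lemma 3.** *For every $\theta$,*

$$\frac12\ln\det\Big(I+\frac{\nabla^2f(\theta)}{2a}\Big)\ge D(G)-\frac12\sum_s\tau_s\big(\ln d+\kappa\|\theta x_s\|\big).$$

*Proof.* Put $u_s=\sqrt{\rho v_s}\,S^{1/2}x_s$, so that $\|u_s\|^2=\tau_s$ and $2aS+\sum_su_su_s'=I_n$. Multiplying $2aI+\nabla^2f(\theta)$ on both sides by $I_m\otimes S^{1/2}$ gives

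$$Y=I_m\otimes2aS+\sum_s\frac{M(\theta x_s)}\rho\otimes u_su_s'.$$

The left-hand side in the lemma equals $D(G)+\frac12\ln\det Y$.

We apply Lemma 7 to $Y$. Write $I_m\otimes2aS$ as a sum of rank-one matrices $qq'$, each with coefficient $1$. For each $s$, take the vectors $q=\zeta\otimes u_s$, where $\zeta$ runs over an orthonormal eigenbasis of $M(\theta x_s)/\rho$, and use the eigenvalues as coefficients. All these matrices $qq'$ sum to $I_N$. Therefore

$$\ln\det Y\ge\sum_s\tau_s\ln\det\big(M(\theta x_s)/\rho\big).$$

By Lemma 6(b) and $\rho\le1/d$, we have $\ln\det(M(z)/\rho)\ge-\ln d-\kappa\|z\|$. □

**Lemma 4.** $\mathrm{KL}(P_f\|P_0)\ge(D(G)-C)_+$.

*Proof.* Let $h$ denote differential entropy, and take expectations under $P_f$. Then

$$\mathrm{KL}(P_f\|P_0)=-h(P_f)+aE\|\theta\|^2+\frac N2\ln\frac\pi a.$$

Theorem 5(a), applied with $V=f+a\|\cdot\|^2$, bounds this from below by

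$$-\frac N2+aE\|\theta\|^2+\frac12E\ln\det\Big(I+\frac{\nabla^2f}{2a}\Big).$$

Lemma 3 and $\ln d\le m$ now give

$$\mathrm{KL}(P_f\|P_0)\ge D(G)-\frac{N+m\nu(G)}2+aE\|\theta\|^2-\frac\kappa2\sum_s\tau_sE\|\theta x_s\|.\tag{7}$$

We have $\sum_s\tau_s=\nu(G)\le n$ and $\|\theta x_s\|\le B\|\theta\|$. Moreover, for every $\theta$,

$$a\|\theta\|^2-\frac{n\kappa B}2\|\theta\|\ge-\frac{n^2\kappa^2B^2}{16a}.$$

Thus the divergence is at least $D(G)-C$. It is also nonnegative. □

*Proof of Theorem 1.* In Lemma 1, apply Lemma 2 to $f_T$ and Lemma 4 to each $f_t^-$. This gives (3). The last assertion follows because the $\pi_t$ are nonnegative and sum to one. □

## 6. Strategy for Nature

Theorems 2 and 3(ii) both follow from a lower bound centred at an arbitrary expert.

**Lemma 5.** *Fix $T$, signals of norm at most $B$, discount factors, an expert $\theta^*$, and $b\ge4NB^2$. For $0\le t\le T$ let*

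$$A_t=I+\frac1{2b}\sum_{s\le t}w_sM(\theta^*x_s)\otimes x_sx_s'.$$

*For every strategy of the learner there are outcomes in $\{e_1,\dots,e_d\}$ such that*

$$L_T-\min_\theta\big(L_T^\theta+b\|\theta-\theta^*\|^2\big)\ge\frac12\ln\det A_T-\frac12\sum_{t=1}^T\pi_t\ln\det A_{t-1}-2N.\tag{8}$$

*Proof.* We construct random outcomes for which (8) holds in expectation. For $w\in(0,1]$ define

$$F_t(\theta)=b\|\theta-\theta^*\|^2+\sum_{s\le t}w_s\ell_s(\theta),\qquad \Psi_t(w)=-w\ln\int e^{-F_t(\theta)/w}d\theta.$$

Let $Q_{t,w}$ have density proportional to $e^{-F_t/w}$, and write $E_{t,w}$ for the expectation under it. The Hessian of $F_t/w$ is bounded and is at least $(2b/w)I$. Hence Theorem 5 applies, and we may differentiate in $w$ under the integral sign.

Given the earlier outcomes, nature chooses $y_t=e_i$ with probability

$$q_t^i=E_{t-1,w_t}\,\sigma_i(\theta x_t).$$

We write $\mathbb E$ for the expectation over the outcomes. If $y_t=e_i$, then

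$$Q_{t,w_t}(d\theta)=\frac{\sigma_i(\theta x_t)}{q_t^i}Q_{t-1,w_t}(d\theta),\qquad -w_t\ln q_t^i=\Psi_t(w_t)-\Psi_{t-1}(w_t).\tag{9}$$

*Step 1: reduction to entropies.* The conditional expected loss on step $t$ is minimised by predicting $q_t$. By (9),

$$\mathbb EL_T\ge\mathbb E\sum_{t=1}^T\big(\Psi_t(w_t)-\Psi_{t-1}(w_t)\big).$$

Direct calculation gives

$$\Psi_t(w)=E_{t,w}F_t-w\,h(Q_{t,w}),\qquad \frac{d}{dw}\Psi_t(w)=-h(Q_{t,w}).$$

The function $\Psi_0(w)=-\frac{Nw}2\ln(\pi w/b)$ extends continuously by $\Psi_0(0)=0$. We can therefore rearrange the sum above as

$$\Psi_T(1)+\sum_{t=1}^T\big(\Psi_{t-1}(w_{t-1})-\Psi_{t-1}(w_t)\big).$$

Since $E_{T,1}F_T\ge\min F_T$, we obtain

$$\mathbb E(L_T-\min F_T)\ge-\mathbb Eh(Q_{T,1})+\sum_{t=1}^T\int_{w_{t-1}}^{w_t}\mathbb Eh(Q_{t-1,w})\,dw.\tag{10}$$

*Step 2: the distributions stay near $\theta^*$.* Let $r(\theta)=\sqrt2B\|\theta-\theta^*\|$. Under $Q_{t,w}$, Theorem 5(c,d) gives

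$$\operatorname{Var}(F_t/w)\le N,\qquad \operatorname{Var}r\le\frac{B^2w}b\le\frac w{4N},\qquad \ln E_{t,w}e^r\le E_{t,w}r+\frac18.\tag{11}$$

By the Cauchy–Schwarz inequality,

$$\frac d{dw}E_{t,w}r=\frac1w\operatorname{Cov}(r,F_t/w)\le\frac1{2\sqrt w}.$$

We have $E_{0,w}r\to0$ as $w\to0$. Averaging the first identity in (9) over $y_t$ gives $\mathbb EE_{t,w_t}r=\mathbb EE_{t-1,w_t}r$. Integrating the bound on the derivative and using induction on $t$, we conclude that

$$\mathbb EE_{t,w}r\le\sqrt w\le1\qquad\text{for all }0\le t\le T\text{ and all positive }w\in[w_t,1].\tag{12}$$

*Step 3: bounds on the entropies.* The matrix $\nabla^2F_t(\theta^*)=2bA_t$ does not depend on the outcomes. By Lemma 6(c),

$$e^{-r(\theta)}\,2bA_t\preceq\nabla^2F_t(\theta)\preceq e^{r(\theta)}\,2bA_t.$$

Put $c_0=\frac N2\ln(\pi e/b)$. The left inequality, Theorem 5(a) and (12) give

$$\mathbb Eh(Q_{T,1})\le c_0-\frac12\ln\det A_T+\frac N2.$$

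For $w\in(w_{t-1},w_t]$, the right inequality and Theorem 5(b) give

$$h(Q_{t-1,w})\ge c_0+\frac N2\ln w-\frac12\ln\det A_{t-1}-\frac N2\ln E_{t-1,w}e^r.$$

By (11) and (12), $\mathbb E\ln E_{t-1,w}e^r\le9/8$.

Substitute these estimates into (10). The terms $c_0$ cancel, and $\int_0^1\ln w\,dw=-1$. The remaining constant is $-\frac N2(1+1+\frac98)\ge-2N$. Thus (8) holds in expectation, and so it holds for some sequence of outcomes. □

*Proof of Theorem 2.* Apply Lemma 5 with $\theta^*=0$ and $b=a+4NB^2$. As $b\ge a$, the left-hand side of (8) is at most $R_T$.

By (2), $A_{t-1}=I+\frac{w_t}{2b}M(0)\otimes G_t^-$. The eigenvalues $\mu_1,\dots,\mu_m$ of $M(0)$ have mean at most $\rho$ by Lemma 6(a). Concavity of the logarithm gives

$$\frac12\ln\det A_{t-1}\le\frac12\sum_{i=1}^m\ln\det\Big(I+\frac{\mu_i}{2a}G_t^-\Big)\le D(G_t^-).$$

We also have $A_T\succeq\frac ab\big(I+\frac1{2a}\nabla^2f_T(0)\big)$. Lemma 3 at $\theta=0$ and $\ln d\le m$ yield

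$$\frac12\ln\det A_T\ge D(G_T)-\frac N2-\frac N2\ln\frac ba.$$

Substituting both estimates into (8) gives (4). □

*Proof of Theorem 3.* (i) Fix $z\in\mathbb R^m$ and $\varepsilon>0$. Let $g_i=\nabla\ln\sigma_i(z)$, so that $\sum_{i=1}^d\sigma_i(z)\|g_i\|^2=\operatorname{tr}M(z)$. Put

$$s_i=\sigma_i\Big(z+\frac{\varepsilon^2g_i}{2a}\Big)e^{-\varepsilon^2\|g_i\|^2/(4a)},\qquad s=\sum_{i=1}^ds_i=1+\frac{\varepsilon^2}{4a}\operatorname{tr}M(z)+O(\varepsilon^4).$$

Take $n=T+1$ and $x_t=e_{T+1}+\varepsilon e_t$. On step $t$ there is a class $i_t$ with $\gamma_t^{i_t}\le s_{i_t}/s$, and nature chooses it. Compare the learner with the expert whose $t$-th column is $\varepsilon g_{i_t}/(2a)$ for $t\le T$ and whose last column is $z$. This gives

$$R_T\ge\sum_{t=1}^T\ln\frac{s_{i_t}}{\gamma_t^{i_t}}-a\|z\|^2\ge T\ln s-a\|z\|^2.$$

The nonzero eigenvalues of $G_T$ are $T+\varepsilon^2$ and $\varepsilon^2$, the latter with multiplicity $T-1$. Dividing the assumed bound by $T$ and letting $T\to\infty$, we get

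$$\ln s\le\frac m2\ln\Big(1+\frac{\tilde\rho\varepsilon^2}{2a}\Big).$$

Letting $\varepsilon\to0$ gives $\operatorname{tr}M(z)\le m\tilde\rho$. Since $z$ is arbitrary, Lemma 6(a) shows that $\tilde\rho\ge\rho$.

(ii) We use two phases with equal Gram matrices, of which only the second carries much information about the experts near $\theta^*$. Let $u=(de_1-\mathbf 1)/\kappa$, which is a unit vector in $\mathbb R^m$. Take $v\in\mathbb R^n$ of norm $B$, and put $U=n\kappa B/(4a)$ and $\theta^*=Uuv'/B$. Then $\|\theta^*\|=U$. For $z=\theta^*v=UBu$, Lemma 6(b) gives

$$\ln\det M(z)=\mathbf 1'z-d\psi(z)\le\mathbf 1'z-dz_1=-\kappa BU.\tag{13}$$

Choose linearly independent vectors $v_1,\dots,v_n$ of norm at most $B$, and an integer $k\ge2$. In the first phase each $v_j$ is shown $k^2$ times. In the second phase, which starts on step $t_0$, each $v_j/k$ is shown $k^3$ times. Set $\alpha_{t_0-1}=1/k$ and apply no other discount. Then $\pi_1=1/k$ and $\pi_{t_0}=1-1/k$. Also $G_{t_0}^-=k\sum_jv_jv_j'$ and $G_T=2G_{t_0}^-$. Hence $\Lambda_T\to\frac N2\ln2$ as $k\to\infty$.

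Fix $b>\max(a,4NB^2)$ and write $M_j=M(\theta^*v_j)$. As $k\to\infty$,

$$\frac{2b}kA_{t_0-1}\to\sum_jM_j\otimes v_jv_j',\qquad \frac{2b}kA_T\to\sum_j(M_j+M(0))\otimes v_jv_j'.$$

A single invertible change of variables makes both limits block diagonal, with blocks $M_j$ and $M_j+M(0)$ respectively. The right-hand side of (8) therefore converges to

$$\frac12\sum_j\ln\frac{\det(M_j+M(0))}{\det M_j}-2N\ge-\frac{nd\ln d}2-\frac12\sum_j\ln\det M_j-2N.$$

Every $\theta$ satisfies $a\|\theta\|^2\le b\|\theta-\theta^*\|^2+\frac{ab}{b-a}U^2$. Thus $R_T$ is at least the left-hand side of (8) minus $\frac{ab}{b-a}U^2$. Let $k\to\infty$, then $b\to\infty$, and finally $v_j\to v$ for all $j$. By (13),

$$\tilde C\ge\frac{n\kappa BU}2-aU^2-\frac{nd\ln d}2-2N-\frac N2\ln2.$$

The first two terms together equal $n^2\kappa^2B^2/(16a)$. □

## 7. Exponential Discounting

Here $\alpha=1-1/H$. We use the inequalities

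$$D(G_t^-)\le D(G_t)\le\frac N2\ln(1+\beta H),\qquad D(cG)\le D(G)+\frac N2\ln c\quad(c\ge1).\tag{14}$$

*Proof of Corollary 1.* By Theorems 1 and 2, it suffices to estimate the supremum of $\Lambda_T$.

For the upper estimate, let $\mu_j(G)$ be the $j$-th largest eigenvalue of $\rho G/(2a)$. Then $\Lambda_T=\frac m2\sum_{j=1}^n\delta_j$, where

$$\delta_j=\ln(1+\mu_j(G_T))-\sum_t\pi_t\ln(1+\mu_j(G_t^-)).$$

Fix $j$ and put $k=\lfloor\mu_j(G_T)/(2\beta)\rfloor\le\min(T,H)/2$. For $t>T-k$, identity (2) gives $G_T\preceq G_t^-+kB^2I$, so $\mu_j(G_t^-)\ge\beta k$. The weights $\pi_t$ of these steps sum to $1-\alpha^k\ge k/(2H)$. Hence

$$\delta_j\le\ln(1+2\beta(k+1))-\frac k{2H}\ln(1+\beta k).$$

If $k\le\sqrt H$, this is at most $\frac12\ln H+O(1)$. If $k>\sqrt H$ and $H$ is large, then $\ln(1+\beta k)\ge\frac14\ln H$, and

$$\delta_j\le\ln k-\frac{k\ln H}{8H}+O(1)\le\ln\frac H{\ln H}+O(1).$$

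For the lower estimate, take $T=n\lceil H/\ln H\rceil$ and let the signals cycle through $Be_1,\dots,Be_n$. Then $1-w_1\le T/H=O(1/\ln H)$, so $D(G_T)\ge\frac N2\ln(H/\ln H)-O(1)$. Since $G_1^-=0$, (14) gives

$$\sum_t\pi_tD(G_t^-)\le(1-w_1)\frac N2\ln(1+\beta H)=O(1).\qquad\square$$

*Proof of Corollary 2.* (i) Let $P\le H$ be the period, and let $\bar G$ be the sum of $x_sx_s'$ over one period. For $t>2H$ put $q=\lfloor(t-1)/P\rfloor$, so that $Pq\ge H$. Grouping the terms by periods gives

$$G_T\preceq\frac{\bar G}{1-\alpha^P},\qquad G_t^-\succeq\frac{\alpha^P(1-\alpha^{Pq})}{1-\alpha^P}\bar G.$$

We have $\alpha^P(1-\alpha^{Pq})\ge\frac14(1-e^{-1})\ge e^{-2}$. By (14), $D(G_T)-D(G_t^-)\le N$ for these $t$. The weights $\pi_t$ of the remaining steps sum to at most $\alpha^{T-2H}\le1/\ln(e+\beta H)$, so those steps contribute at most $N/2$ to $\Lambda_T=\sum_t\pi_t(D(G_T)-D(G_t^-))$. Thus $\Lambda_T\le\frac32N$, and Theorem 1 applies.

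(ii) For every $T$, (2) and (14) give

$$\Lambda_T\ge-\frac N2\sum_t\pi_t\ln\frac1{w_t}\ge-\frac N2\int_0^1\ln\frac1w\,dw=-\frac N2.$$

By Theorem 1, it follows that $(R_t-C)_+\le\Lambda_t+N/2$. Since $\alpha\ge1/2$, (14) also gives

$$\Lambda_t\le D(G_t)-(1-\alpha)\sum_{s<t}\alpha^{t-1-s}D(G_s)+\frac N2\ln2.$$

Summing over $t\le T$, we obtain

$$\sum_{t=1}^T\Lambda_t\le\sum_{s=1}^T\alpha^{T-s}D(G_s)+\frac{NT}2\ln2\le\frac{NH}2\ln(1+\beta H)+\frac{NT}2\le NT.\qquad\square$$

## 8. Kernelized Algorithm

The constant $C$ depends on $n$, so Theorem 1 does not pass directly to kernels. We now replace $n$ by the effective dimension $\nu$.

Let $k$ be a kernel with RKHS $\mathcal F$. An expert $\mathbf g=(g_1,\dots,g_m)\in\mathcal F^m$ predicts $\sigma(g_1(x),\dots,g_m(x))$, and $L_T^{\mathbf g}$ is its discounted loss. Define $G_t$ and $G_t^-$ using the feature vectors $k(x_s,\cdot)$ as signals. The functions $D$ and $\nu$ depend only on the nonzero eigenvalues of their argument. For $G_t$ these are the nonzero eigenvalues of the matrix with entries $\sqrt{w_{i,t}w_{j,t}}\,k(x_i,x_j)$, $i,j\le t$.

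The learner uses (6) with a prior under which the $m$ logits are independent centred Gaussian processes with covariance $k/(2a)$. This is the kernelized algorithm of [1].

**Theorem 4.** *Suppose that $k(x_t,x_t)\le B^2$ for all $t$. Put $\nu_t=\nu(G_t^-)$ and*

$$C_t=m\nu_t+\frac{\nu_t^2\kappa^2B^2}{16a}+\nu_t\kappa B\sqrt{\frac m{8a}}.$$

*For every $T$, all discount factors and outcomes, and every $\mathbf g\in\mathcal F^m$,*

$$L_T\le L_T^{\mathbf g}+a\sum_{i=1}^m\|g_i\|_{\mathcal F}^2+D(G_T)-\sum_{t=1}^T\pi_{t,T}\big(D(G_t^-)-C_t\big)_+.$$

*Proof.* Fix $T$ and identify the span of the first $T$ feature vectors with $\mathbb R^n$. The first $T$ predictions depend on the prior only through the joint distribution of the logits at $x_1,\dots,x_T$. They therefore coincide with (6) in this space. Projecting $g_i$ onto the span preserves its values at these points and does not increase its norm. By Lemmas 1 and 2, it remains to prove Lemma 4 for $f=f_t^-$ with $C_t$ in place of $C$.

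We use the notation of Section 5. Let $V=f+a\|\cdot\|^2$, $\bar\theta=E\theta$ and $W=I_m\otimes S$, with expectations taken under $P_f$. Integration by parts gives $E(\theta-\bar\theta)(\nabla V)'=I$ and $E\nabla V(\nabla V)'=E\nabla^2V$. Hence

$$0\le E\|\theta-\bar\theta-W\nabla V\|^2=E\|\theta-\bar\theta\|^2-2\operatorname{tr}W+E\operatorname{tr}(W^2\nabla^2V).$$

By Lemma 6(a), $\operatorname{tr}(W^2\nabla^2V)\le m\operatorname{tr}(S^2(2aI+\rho G))=\operatorname{tr}W$. Since $2a\operatorname{tr}S=n-\nu_t$, we obtain

$$aE\|\theta\|^2\ge a\|\bar\theta\|^2+a\operatorname{tr}W=a\|\bar\theta\|^2+\frac{N-m\nu_t}2.$$

By Theorem 5(d), each coordinate of $\theta x_s$ has variance at most $B^2/(2a)$. Thus $E\|\theta x_s\|\le B\|\bar\theta\|+B\sqrt{m/(2a)}$. Substituting both estimates into (7) gives

$$\mathrm{KL}(P_f\|P_0)\ge D(G_t^-)-m\nu_t+a\|\bar\theta\|^2-\frac{\nu_t\kappa B}2\|\bar\theta\|-\nu_t\kappa B\sqrt{\frac m{8a}}\ge D(G_t^-)-C_t.\qquad\square$$

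## 9. Conclusions

Up to an additive constant, the minimax discounted regret of multinomial logistic regression is the recent growth of a log-determinant. The Aggregating Algorithm with Discounting attains this value for all signals and discount factors, without knowing them in advance.

Two limitations remain. When $B^2/a$ is large, so is $C$, and the subtracted sum in (3) helps only after the log-determinant has exceeded $C$. By Theorem 3(ii), avoiding this would require a finer description of the signals than $\Lambda_T$. Also, our guarantees concern the exact mixture (6), and we have not analysed the cost of approximating it.

## Appendix

The following theorem collects the published inequalities that we use.

**Theorem 5.** *Let $V:\mathbb R^N\to\mathbb R$ be smooth, with $cI\preceq\nabla^2V\preceq c_1I$ for some $0<c\le c_1$. Let $Q$ have density proportional to $e^{-V}$ and differential entropy $h(Q)$. Then:*

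*(a) $h(Q)\le\frac N2\ln(2\pi e)-\frac12E_Q\ln\det\nabla^2V$;*

*(b) $h(Q)\ge\frac N2\ln(2\pi e)-\frac12\ln\det E_Q\nabla^2V$;*

*(c) $\operatorname{Var}_QV\le N$;*

*(d) every $L$-Lipschitz function $g$ satisfies $\operatorname{Var}_Qg\le L^2/c$ and $\ln E_Qe^g\le E_Qg+L^2/(2c)$.*

Part (a) is Theorem 1 of [13]. Part (b) is the Euclidean logarithmic Sobolev inequality, formula (6) in [13], applied in linear coordinates in which $E_Q\nabla^2V=I$. Part (c) is due to Nguyen and Wang; see Theorem 2.3 of [15]. Part (d) is the standard consequence of the Bakry–Émery criterion and Herbst's argument; see Sections 5.4 and 5.7 of [16].

**Lemma 6.** *The matrices $M(z)$ are positive definite, and:*

*(a) $\sup_z\operatorname{tr}M(z)=m\rho$;*

*(b) $\ln\det M(z)=\mathbf 1'z-d\psi(z)\ge-d\ln d-\kappa\|z\|$ for all $z$, with equality at $z=0$;*

*(c) $M(z+\delta)\preceq e^{\sqrt2\|\delta\|}M(z)$ for all $z,\delta\in\mathbb R^m$.*

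*Proof.* (a) For $m=1$ the trace is $p(1-p)$, whose maximum is $1/4$. For $m\ge2$ put $s=\mathbf 1'p\le1$. Then

$$\operatorname{tr}M(z)=s-\|p\|^2\le s-\frac{s^2}m\le1-\frac1m=m\rho.$$

This value is approached along $z=u\mathbf 1$ as $u\to\infty$.

(b) The formula for the determinant of a rank-one update gives

$$\det M(z)=(1-\mathbf 1'p)\prod_{i\le m}p_i=\prod_{i=1}^d\sigma_i(z)>0.$$

This proves the identity. It also proves positive definiteness, because $M(z)$ is a covariance matrix. At $z=0$ the log-determinant is $-d\ln d$. Its gradient $\mathbf 1-dp$ is a convex combination of $\mathbf 1$ and the vectors $\mathbf 1-de_i$, $i\le m$. Their norms are $\sqrt m\le\kappa$ and $\kappa$ respectively, so the log-determinant is $\kappa$-Lipschitz.

(c) Put $\delta_d=0$. For every $i\le d$,

$$\frac{\sigma_i(z+\delta)}{\sigma_i(z)}=\frac{e^{\delta_i}}{\sum_j\sigma_j(z)e^{\delta_j}}\le e^{\max_j\delta_j-\min_j\delta_j}\le e^{\sqrt2\|\delta\|}.$$

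The claim follows because $v'M(z)v=\min_{c\in\mathbb R}\sum_{i=1}^d\sigma_i(z)(v_i-c)^2$ for every $v\in\mathbb R^m$, where $v_d=0$. □

The last inequality is due to K. Ball (see [17]). We include its short proof.

**Lemma 7.** *If finitely many vectors $q_j$ satisfy $\sum_jq_jq_j'=I$, and $\mu_j>0$, then*

$$\ln\det\sum_j\mu_jq_jq_j'\ge\sum_j\|q_j\|^2\ln\mu_j.$$

*Proof.* The eigenvalue of $\sum_j\mu_jq_jq_j'$ at a unit eigenvector $u$ is $\sum_j\mu_j(u'q_j)^2$, and $\sum_j(u'q_j)^2=1$. By concavity, the logarithm of this eigenvalue is at least $\sum_j(u'q_j)^2\ln\mu_j$. Summing over an orthonormal eigenbasis proves the lemma. □
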